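\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{{\rm d}}
\newcommand{\X}{\mathcal{P}_2(H)}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Generalized Wasserstein Barycenters\\ by Projection on Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tornabene, Veneroni, and Savar\'e on barycenters of signed measures on the Wasserstein space of a separable Hilbert space. Existence follows from one elementary inequality, which compares the energy of a measure with the energy of its projection on a symmetric convex set. No weak topology and no stability theorem for optimal plans is needed. The inequality also gives more: minimizing sequences are precompact in the Wasserstein distance, and barycenters are consistent in this distance. Uniqueness for a single positive weight is obtained from the midpoint case of the known convexity argument.
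\end{abstract}

\section{Introduction and main results}

In this paper we give a new proof of the existence of Wasserstein barycenters with weights of both signs. Throughout, $H$ is a real separable Hilbert space and $(\X,W_2)$ is the Wasserstein space of the Borel probability measures $\nu$ on $H$ with $m_2^2(\nu):=\int_H|x|^2\,\d\nu(x)<\infty$. We consider a finite signed Borel measure $\lambda$ on $\X$, with Jordan decomposition $\lambda=\lambda^+-\lambda^-$ and total variation $|\lambda|=\lambda^++\lambda^-$, such that
\begin{equation}
\label{eq:hyp}
	\lambda(\X)=1,\qquad \int_{\X}m_2^2(\nu)\,\d|\lambda|(\nu)<\infty.
\end{equation}
A \emph{generalized barycenter} of $\lambda$ is a minimizer in $\X$ of
\begin{equation}
\label{eq:E}
	\E(\mu):=\int_{\X}W_2^2(\mu,\nu)\,\d\lambda(\nu).
\end{equation}
The following is the main theorem of Tornabene, Veneroni, and Savar\'e \cite[Theorem 1.1]{tvs}, to which we add the statement on minimizing sequences.

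\begin{theorem}
\label{th:main}
Assume \eqref{eq:hyp}.

(i) The functional $\E$ attains its minimum on $\X$. In fact, every minimizing sequence has a subsequence which converges in $W_2$ to a minimizer.

(ii) If the support of $\lambda^+$ is a single point of $\X$, the minimizer is unique.
\end{theorem}

There are two obstacles to (i). The sublevel sets of $\E$ are in general not $W_2$-compact, which suggests weakening the topology. But in a weaker topology $W_2^2(\cdot,\nu)$ is only lower semicontinuous, and this is the wrong property for the terms weighted by $\lambda^-$.

We avoid both obstacles by keeping the metric $W_2$, for which $\E$ is plainly continuous, and using the fact that the energy along a minimizing sequence is almost minimal. Lemma \ref{lemma:key} shows that projecting $\mu$ on a large symmetric compact convex set lowers the energy by at least half the squared distance traveled, up to a small error which does not depend on $\mu$. An almost minimizer is therefore close to its projection, and the projections lie in a compact subset of $\X$.

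The same lemma yields the consistency of barycenters.

\begin{theorem}
\label{th:cons}
Let $\lambda$ and $\lambda_k$, $k\in\N$, satisfy \eqref{eq:hyp}, and let $\E$ and $\E_k$ be the associated functionals. Suppose that $\lambda_k^\pm\to\lambda^\pm$ narrowly on $(\X,W_2)$ and that $\int m_2^2\,\d|\lambda_k|\to\int m_2^2\,\d|\lambda|$.

(i) If $\mu_k\to\mu$ in $W_2$, then $\E_k(\mu_k)\to\E(\mu)$. If $\mu_k,\mu\in\X$ only satisfy
\begin{equation}
\label{eq:weak}
	\int_H\zeta\,\d\mu_k\to\int_H\zeta\,\d\mu\quad\text{for all bounded weakly continuous }\zeta:H\to\R,
\end{equation}
then $\liminf_k\E_k(\mu_k)\geq\E(\mu)$.

(ii) If $\mu_k$ minimizes $\E_k$ for each $k$, then $(\mu_k)$ is precompact in $(\X,W_2)$.

(iii) Every limit point of such a sequence minimizes $\E$, and $\min\E_k\to\min\E$.
\end{theorem}

Convergence in the weak Wasserstein topology of \cite{naldi-savare} implies \eqref{eq:weak}. Thus Theorem \ref{th:cons} contains \cite[Theorem 1.2]{tvs}, where the compactness in (ii) is obtained for that weak topology.

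\subsection{Literature review and related problems}

\subsubsection*{Positive weights}
Barycenters of finitely many measures on $\R^d$ were introduced by Agueh and Carlier \cite{agueh-carlier}. For a general probability $\lambda$, existence and consistency were proved by Le Gouic and Loubes \cite{legouic} over locally compact geodesic spaces. Jaffe \cite{jaffe} treats Fr\'echet means in infinite dimensions through an abstract notion of weak convergence. Our starting point is a classical remark (see, e.g., \cite[Chapter 3]{panaretos-zemel}): if $\lambda\geq0$ and all the data are concentrated on a closed convex set, then projecting on this set does not increase any of the distances in \eqref{eq:E}. For a signed $\lambda$, shortening a distance may raise the energy. Lemma \ref{lemma:key} repairs the remark by taking the set symmetric and dilating it by the total variation of $\lambda$, and it also allows the data to have mass outside the set.

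\subsubsection*{Existence with signed weights}
The proof in \cite[Section 4]{tvs} splits $W_2^2$ into second moments and a coupling term, and we keep this splitting. It then shows that the coupling term is continuous for the strong-weak topology of Naldi and Savar\'e. The argument draws four results from \cite{naldi-savare}: a convergence criterion for plans, a weak compactness criterion, the stability of optimal plans under strong-weak convergence, and the weak lower semicontinuity of the second moment. None of them is used here. Jacobs and Zhou \cite[Theorem 6]{jacobs-zhou} prove existence for more general costs, but for finitely many measures in $\R^d$, by combining tightness, stability of optimal plans, and tail estimates. Gallou\"et, Natale, and Todeschi \cite[Section 5]{gnt} refer to \cite{tvs} for existence with arbitrary signs. The proof in \cite{tvs} is the only earlier one we know of in the generality of Theorem \ref{th:main}.

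\subsubsection*{A single positive weight}
Uniqueness rests on a convexity property found by Matthes and Plazotta \cite[Theorem 3.4]{matthes-plazotta} for two measures, and extended in \cite[Section 5]{tvs} by means of generalized geodesics. For finitely many measures in $\R^d$, it is expressed in \cite[Lemma 3.1]{gnt} as ordinary strong convexity in a space of random variables. The underlying convexity of the coupling term is also discussed by Pinzi and Savar\'e \cite{pinzi-savare}, whose bracket notation we borrow. Our proof of Theorem \ref{th:main}-(ii) is this argument reduced to a midpoint, and we claim no new idea for it.

\subsection{Plan of the paper}
Section \ref{sec:setting} lists the textbook facts on which the proofs rely. Existence is proved in Section \ref{sec:exist} and uniqueness in Section \ref{sec:unique}. Section \ref{sec:cons}, which is not needed for Theorem \ref{th:main}, contains the proof of Theorem \ref{th:cons}.

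\section{Setting and notation}
\label{sec:setting}

\subsection{Wasserstein distance}
We write $X\sim\mu$ if the $H$-valued random variable $X$ has law $\mu$, and $f_\sharp\mu$ for the law of $f(X)$. For $\mu,\nu\in\X$,
\[
	W_2^2(\mu,\nu):=\min_{X\sim\mu,\ Y\sim\nu}\EE|X-Y|^2,\qquad
	[\mu,\nu]:=\max_{X\sim\mu,\ Y\sim\nu}\EE(X\cdot Y),
\]
where the joint law of $(X,Y)$ is free. The extrema are attained \cite[Theorem 4.1]{villani} by the same pairs, which we call \emph{optimal}, and
\begin{equation}
\label{eq:split}
	W_2^2(\mu,\nu)=m_2^2(\mu)-2[\mu,\nu]+m_2^2(\nu).
\end{equation}
We use three standard facts; see \cite[Proposition 7.1.5 and Lemma 5.3.2]{ags} and \cite[Chapter 6]{villani}.
\begin{itemize}
	\item[(W1)] The metric space $(\X,W_2)$ is complete and separable.
	\item[(W2)] If $K\subset H$ is compact, the set $\P(K)$ of probability measures concentrated on $K$ is $W_2$-compact, and $W_2$ metrizes narrow convergence on it.
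	\item[(W3)] (Gluing) Two Borel probability measures on $H\times H$ with the same first marginal are the laws of $(X,X')$ and $(X,Y)$ for some triple $(X,X',Y)$.
\end{itemize}
By (W3), given a pair $(X,X')$ with $X$ square integrable and given $\nu\in\X$, we can \emph{adjoin} a variable $Y\sim\nu$ such that $(X,Y)$ is optimal. This may change the probability space, but not the joint law of $(X,X')$.

\subsection{Projections}
For a nonempty closed convex set $K\subset H$, let $P_Kx$ be the point of $K$ nearest to $x$, and let $d_K(x):=|x-P_Kx|$. The maps $P_K$ and $d_K$ are $1$-Lipschitz, and
\begin{equation}
\label{eq:proj}
	(x-P_Kx)\cdot(z-P_Kx)\leq0\qquad\forall x\in H,\ z\in K;
\end{equation}
see \cite[Theorem 5.2 and Proposition 5.3]{brezis}. We call $K$ \emph{symmetric} if $K=-K$. In this case $0\in K$, so that $|P_Kx|\leq|x|$ and $d_K(x)\leq|x|$.

\subsection{Signed measures}
Set $M:=|\lambda|(\X)\in[1,\infty)$. Since $W_2^2(\mu,\nu)\leq2m_2^2(\mu)+2m_2^2(\nu)$, assumption \eqref{eq:hyp} and dominated convergence show that $\E$ is finite and $W_2$-continuous. Integrating \eqref{eq:split} and using $\lambda(\X)=1$, we get
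\begin{equation}
\label{eq:Esplit}
	\E(\mu)=m_2^2(\mu)-2\int_{\X}[\mu,\nu]\,\d\lambda(\nu)+c,
\end{equation}
where $c:=\int m_2^2\,\d\lambda$ does not depend on $\mu$.

\section{Proof of Theorem \ref{th:main}-(i)}
\label{sec:exist}

For a nonempty closed convex symmetric set $K\subset H$, we measure how far the data, dilated by $M$, are from $K$ by
\begin{equation}
\label{eq:eps}
	\e(K):=\frac2M\int_{\X}\int_H d_K^2(My)\,\d\nu(y)\,\d|\lambda|(\nu).
\end{equation}
The inner integral is continuous in $\nu$, since its square root is $M$-Lipschitz for $W_2$, and it is at most $M^2m_2^2(\nu)$. Hence $\e(K)$ is well defined and finite.

\begin{lemma}[Projection inequality]
\label{lemma:key}
Let $K\subset H$ be nonempty, closed, convex, and symmetric. Let $\mu\in\X$ and $\mu^K:=(P_K)_\sharp\mu$. Then
\begin{equation}
\label{eq:key}
	\E(\mu^K)+\frac12W_2^2(\mu,\mu^K)\leq\E(\mu)+\e(K).
\end{equation}
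\end{lemma}

\begin{proof}
Let $x,y\in H$, and write $p:=P_Kx$ and $q:=x-p$. Choosing $z=\pm P_Ky$ in \eqref{eq:proj} gives $|q\cdot P_Ky|\leq q\cdot p$. Since $2q\cdot p=|x|^2-|p|^2-|q|^2$, Young's inequality yields
\begin{equation}
\label{eq:point}
	2|q\cdot y|\leq2q\cdot p+2|q|\,d_K(y)\leq|x|^2-|p|^2-\frac12|q|^2+2d_K^2(y).
\end{equation}

Now let $X\sim\mu$, so that $P_KX\sim\mu^K$, and fix $\nu\in\X$. Adjoin $Y\sim\nu$ to the pair $(X,P_KX)$, making $(X,Y)$ optimal if $[\mu,\nu]\geq[\mu^K,\nu]$, and $(P_KX,Y)$ optimal otherwise. Then $Y$ attains the larger bracket and is a competitor for the smaller one, so
\[
	\big|[\mu,\nu]-[\mu^K,\nu]\big|\leq\EE\big|(X-P_KX)\cdot Y\big|.
\]
Apply \eqref{eq:point} with $x=X$ and $y=MY$, and use $\EE|X-P_KX|^2\geq W_2^2(\mu,\mu^K)$:
\begin{align*}
	2M\big|[\mu,\nu]-[\mu^K,\nu]\big|
	&\leq m_2^2(\mu)-m_2^2(\mu^K)-\frac12W_2^2(\mu,\mu^K)\\
	&\quad+2\int_Hd_K^2(My)\,\d\nu(y).
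\end{align*}
This holds for every $\nu$ and no longer involves any coupling. Integrating it against the probability measure $|\lambda|/M$, we find
\[
	2\int_{\X}\big([\mu,\nu]-[\mu^K,\nu]\big)\,\d\lambda(\nu)
	\leq m_2^2(\mu)-m_2^2(\mu^K)-\frac12W_2^2(\mu,\mu^K)+\e(K).
\]
By \eqref{eq:Esplit}, this is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}-(i)]
With $K=\{0\}$, Lemma \ref{lemma:key} gives $\inf\E\geq\E(\delta_0)-\e(\{0\})>-\infty$. Next, take a dense sequence $(h_i)$ in $H$ and consider the compact convex symmetric sets
\begin{equation}
\label{eq:Kj}
	K_j:=\big\{x\in{\rm span}(h_1,\dots,h_j):|x|\leq j\big\}.
\end{equation}
They increase and have dense union. Thus $d_{K_j}\to0$ pointwise, and $\e(K_j)\to0$ by dominated convergence.

Let $(\mu_n)$ be a minimizing sequence. Since $\E(\mu_n^{K_j})\geq\inf\E$, Lemma \ref{lemma:key} gives
\begin{equation}
\label{eq:close}
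	\limsup_{n\to\infty}W_2^2(\mu_n,\mu_n^{K_j})\leq2\e(K_j)\qquad\forall j\in\N.
\end{equation}
Given $r>0$, choose $j$ with $2\e(K_j)<r^2$. All but finitely many $\mu_n$ lie within distance $r$ of $\P(K_j)$, which is compact by (W2). Hence finitely many balls of radius $2r$ cover the whole sequence. So $(\mu_n)$ is totally bounded, and by (W1) a subsequence converges in $W_2$ to some $\bar\mu\in\X$. By continuity, $\E(\bar\mu)=\inf\E$.
\end{proof}

\begin{remark}
Suppose that $|\lambda|$-almost every $\nu$ is concentrated on a closed convex symmetric set $C$. Then $\e(MC)=0$, and \eqref{eq:key} shows that every generalized barycenter is concentrated on $MC$. The factor $M$ is sharp. Indeed, for $h\neq0$ and $\alpha\geq0$, the barycenter of $\delta_h$ and $\delta_{-h}$ with weights $1+\alpha$ and $-\alpha$ is $\delta_{(1+2\alpha)h}=\delta_{Mh}$.
\end{remark}

\section{Proof of Theorem \ref{th:main}-(ii)}
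\label{sec:unique}

In this section $\lambda^+=a\delta_{\nu_0}$, with $a\geq1$ and $\nu_0\in\X$, so that \eqref{eq:Esplit} reads
\begin{equation}
\label{eq:onepos}
	\E(\mu)=m_2^2(\mu)-2a[\mu,\nu_0]+2\int_{\X}[\mu,\nu]\,\d\lambda^-(\nu)+c.
\end{equation}
As in \cite{matthes-plazotta,tvs}, we couple two minimizers through $\nu_0$.

\begin{proof}[Proof of Theorem \ref{th:main}-(ii)]
Let $\mu_0$ and $\mu_1$ be minimizers. By (W3) there are $X_0\sim\mu_0$, $X_1\sim\mu_1$, and $Y\sim\nu_0$ such that both pairs $(X_i,Y)$ are optimal. Let $\mu$ be the law of $X:=(X_0+X_1)/2$. Then
\[
	2[\mu,\nu_0]\geq2\,\EE(X\cdot Y)=[\mu_0,\nu_0]+[\mu_1,\nu_0].
\]
For any $\nu\in\X$, adjoin $Z\sim\nu$ to the pair $(X,X_0)$, which determines $X_1$, so that $(X,Z)$ is optimal. Then
\[
	2[\mu,\nu]=\EE(X_0\cdot Z)+\EE(X_1\cdot Z)\leq[\mu_0,\nu]+[\mu_1,\nu].
\]
Finally, by the parallelogram law,
\[
	m_2^2(\mu)=\frac12m_2^2(\mu_0)+\frac12m_2^2(\mu_1)-\frac14\EE|X_0-X_1|^2.
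\]
Inserting these three relations in \eqref{eq:onepos}, we obtain
\[
	\E(\mu)\leq\frac12\E(\mu_0)+\frac12\E(\mu_1)-\frac14\EE|X_0-X_1|^2=\min\E-\frac14\EE|X_0-X_1|^2.
\]
Hence $X_0=X_1$ almost surely, and $\mu_0=\mu_1$.
\end{proof}

\section{Proof of Theorem \ref{th:cons}}
\label{sec:cons}

We first record a routine consequence of the hypotheses, and then apply Lemma \ref{lemma:key} to each $\lambda_k$.

\begin{lemma}[Quadratic growth]
\label{lemma:growth}
Under the assumptions of Theorem \ref{th:cons}, let $f:\X\to\R$ be continuous, with $|f|\leq g:=C(1+m_2^2)$ for some constant $C$. Then $\int f\,\d\lambda_k^\pm\to\int f\,\d\lambda^\pm$.
\end{lemma}

\begin{proof}
The functions $g+f$ and $g-f$ are continuous and nonnegative. Narrow convergence therefore gives the four inequalities
\[
	\liminf_{k\to\infty}\int(g\pm f)\,\d\lambda_k^\sigma\geq\int(g\pm f)\,\d\lambda^\sigma,\qquad\sigma\in\{+,-\}.
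\]
The four integrals on the left add up to $2\int g\,\d|\lambda_k|$, which converges to the sum $2\int g\,\d|\lambda|$ of those on the right. Hence each of them converges to the corresponding right-hand side, and the claim follows by subtraction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
If $K$ is convex and contains $0$, the quantity $M^{-1}d_K^2(My)=M\,d_{K/M}^2(y)$ is nondecreasing in $M$. So \eqref{eq:key} remains true when $M$ is replaced by a larger number in \eqref{eq:eps}. From now on we take $M:=\sup_k|\lambda_k|(\X)$, which is finite by narrow convergence. We denote by $\e_k(K)$ and $\e(K)$ the quantities \eqref{eq:eps} for $\lambda_k$ and $\lambda$, computed with this $M$. For the sets \eqref{eq:Kj}, Lemma \ref{lemma:growth} and dominated convergence give
\begin{equation}
\label{eq:epsk}
	\lim_{k\to\infty}\e_k(K_j)=\e(K_j),\qquad\lim_{j\to\infty}\e(K_j)=0.
\end{equation}

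(i) By Lemma \ref{lemma:growth}, $\E_k\to\E$ pointwise. The triangle inequality gives
\[
	|W_2^2(\mu,\nu)-W_2^2(\mu',\nu)|\leq W_2(\mu,\mu')\big(m_2(\mu)+m_2(\mu')+2m_2(\nu)\big),
\]
so the $\E_k$ are Lipschitz on bounded sets, uniformly in $k$. The first claim follows.

Assume now \eqref{eq:weak}. The map $P_{K_j}$ is a linear projection of finite rank followed by a radial truncation, hence it is continuous from the weak to the strong topology of $H$. Thus $\mu_k^{K_j}\to\mu^{K_j}$ narrowly, and in $W_2$ by (W2). Lemma \ref{lemma:key}, the first claim, and \eqref{eq:epsk} yield
\[
	\liminf_{k\to\infty}\E_k(\mu_k)\geq\lim_{k\to\infty}\big(\E_k(\mu_k^{K_j})-\e_k(K_j)\big)=\E(\mu^{K_j})-\e(K_j).
\]
As $j\to\infty$ the right-hand side tends to $\E(\mu)$, because $W_2^2(\mu,\mu^{K_j})\leq\int d_{K_j}^2\,\d\mu\to0$.

(ii) If $\mu_k$ minimizes $\E_k$, Lemma \ref{lemma:key} gives $W_2^2(\mu_k,\mu_k^{K_j})\leq2\e_k(K_j)$. By \eqref{eq:epsk}, the sequence $(\mu_k)$ satisfies \eqref{eq:close}, and it is precompact exactly as in Section \ref{sec:exist}.

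(iii) If $\mu_{k_i}\to\bar\mu$ in $W_2$, then by (i)
\[
	\E(\bar\mu)=\lim_{i\to\infty}\E_{k_i}(\mu_{k_i})\leq\lim_{i\to\infty}\E_{k_i}(\mu)=\E(\mu)\qquad\forall\mu\in\X.
\]
So $\bar\mu$ is a minimizer and $\min\E_{k_i}\to\min\E$. By (ii), every subsequence of $(\mu_k)$ has a convergent subsequence, and therefore the whole sequence $\min\E_k$ converges to $\min\E$.
\end{proof}

\end{document}
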